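# IRRELEVANT CONSTRAINTS IN BILEVEL PROGRAMMING WITHOUT INNER SEMICONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2011, Dempe and Lohse [6] proved that a global solution $(x^0,y^0)$ of a bilevel program stays locally optimal when an inactive constraint is added to the lower level, provided the solution set mapping is inner semicontinuous there. For continuous data we replace this assumption by a weaker one, which is necessary and sufficient for the conclusion to hold for all continuous upper level objectives. The second part treats an individual problem and an individual constraint. Let the data be continuous and semialgebraic, with locally bounded lower level feasible sets. Add a generic linear function of the leader's $n$ variables to the upper level objective, and a generic polynomial of degree $n+1$ in the follower's variables to the lower level objective. Then the follower has at most $n+1$ optimal solutions at $x^0$. Local optimality is kept if the new constraint is inactive at all of them, and lost if it cuts off even one. The degree $n+1$ cannot be lowered. For merely continuous data with locally bounded feasible sets, the same alternative holds almost surely under small smooth random perturbations.

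## 1. Introduction

In a bilevel program, a leader chooses a parameter of an optimization problem which is then solved by a follower. We write the follower's, or lower level, problem as

$$\min_y\{f(x,y): y\in Y(x)\},\qquad Y(x):=\{y\in\mathbb R^m: g(x,y)\le 0\}, \tag{1.1}$$

and denote its set of global optimal solutions by $\Psi(x)$. The leader solves

$$\min_{x,y}\{F(x,y):(x,y)\in M\},\qquad M:=\{(x,y):x\in X,\ y\in\Psi(x)\}. \tag{1.2}$$

Throughout, $X\subseteq\mathbb R^n$ is closed, and $F,f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ are continuous. See [5] for the general theory.

Cutting plane methods and presolving [13] change the constraints of (1.1), so one needs to know which changes are harmless. Macal and Hurter [16] observed that a new constraint can destroy the global optimality of a point $(x^0,y^0)$ at which it is inactive. Dempe and Lohse [6, Theorem 2.2] showed that local optimality is retained if $\Psi$ is inner semicontinuous at $(x^0,y^0)$. They also pointed out that this assumption is restrictive and cannot simply be omitted. Later results on localizing a nonconvex lower level use similar assumptions. Liu, Xu and Zhang [15, Theorem 2.4] require continuity of $\Psi$, and Bai, Yao, Ye and Zhang [1] work with directional inner semicontinuity.

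Generic properties have been studied for other purposes. Jongen and Shikhman [11] describe the generic feasible set of smooth problems with one leader variable. Jiang, He, Hong and Zhang [10] obtain lower level regularity at almost every $x$. For one-level problems, strict complementarity is generic [7, 18]. Section 3 gives a counterpart of this last fact in which the follower's alternative optimal solutions play the role of the active constraints. It needs no differentiability and no constraint qualification.

The paper is organized as follows. In Section 2 we find the exact replacement for inner semicontinuity (Theorem 2.2) and recover the result of [6]. In Section 3 we assume that $Y$ is locally bounded. We show that, generically, the effect of a constraint $h\le0$ is decided by the sign of the maximum of $h(x^0,\cdot)$ over $\Psi(x^0)$, whenever this maximum is not zero. Subsection 3.1 contains the main result, Theorem 3.3, for semialgebraic data. It also shows that the degree bound is sharp and that the values of $h(x^0,\cdot)$ cannot decide the zero case. Subsection 3.2 treats continuous data.

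## 2. Irrelevant constraints

Write $z=(x,y)$ and $Z:=\{(x,y):x\in X,\ y\in Y(x)\}$. For a function $h:\mathbb R^n\times\mathbb R^m\to\mathbb R$, let $M^h$ be the feasible set of (1.2) after $h(x,y)\le0$ has been added to (1.1). Clearly,

$$M\cap\{z:h(z)\le0\}\subseteq M^h. \tag{2.1}$$

For $z=(x,y)\in Z$, the set of better responses is

$$P(z):=\{u\in Y(x):f(x,u)<f(x,y)\}.$$

It is nonempty if and only if $z\notin M$.

**Definition 2.1.** Let $z^0=(x^0,y^0)\in M$.

1. A constraint $h\le0$ is *irrelevant* at $z^0$ if $h$ is continuous and $h(z^0)<0$. The point $z^0$ *survives* it if $z^0$ is a local minimizer of $F$ on $M^h$.
2. As in [6], $\Psi$ is *inner semicontinuous* at $z^0$ if $\operatorname{dist}(y^0,\Psi(x^k))\to0$ whenever $x^k\to x^0$ and $\Psi(x^k)\neq\emptyset$.
3. Problem (1.1) is *locally improvable* at $z^0$ if $\operatorname{dist}(y^0,P(z^k))\to0$ whenever $z^k\to z^0$ and $z^k\in Z\setminus\operatorname{cl}M$.

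Finitely many new constraints are covered by taking their maximum.

**Theorem 2.2.** *For $z^0\in M$ the following are equivalent.*

*(a) Problem (1.1) is locally improvable at $z^0$.*

*(b) For every constraint $h\le0$ irrelevant at $z^0$, the sets $\operatorname{cl}M$ and $\operatorname{cl}M^h$ coincide near $z^0$.*

*(c) For every continuous $F$ for which $z^0$ is a local optimal solution of (1.2), the point $z^0$ survives every irrelevant constraint.*

*(d) For every $F\in C^\infty$ for which $z^0$ is the unique global optimal solution of (1.2), the point $z^0$ survives the constraint $\|y-y^0\|^2\le r^2$ for every $r>0$.*

*Proof.* (a)⇒(b). Suppose that points $z^k\in M^h\setminus\operatorname{cl}M$ converge to $z^0$. By (a) there are $u^k\in P(z^k)$ with $u^k\to y^0$. Then $h(x^k,u^k)<0$ for large $k$, which contradicts $z^k\in M^h$. Together with (2.1), this gives an open neighborhood $V$ of $z^0$ with

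$$M\cap V\subseteq M^h\cap V\subseteq\operatorname{cl}M.$$

Hence the two closures agree on $V$.

(b)⇒(c). A local minimizer of a continuous function on a set is also a local minimizer on its closure. Moreover, $z^0\in M^h$ by (2.1).

(c)⇒(d) is immediate.

(d)⇒(a). If (a) fails, there are $r>0$ and points $z^k\in Z\setminus\operatorname{cl}M$ converging to $z^0$ with $\|y^k-y^0\|\le r<\operatorname{dist}(y^0,P(z^k))$. Thus $z^k\in M^h$ for $h(x,y)=\|y-y^0\|^2-r^2$. The set $A=\{z^0,z^1,z^2,\dots\}$ is closed and meets $\operatorname{cl}M$ only in $z^0$.

By a theorem of Whitney, every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function [14, Theorem 2.29]. Choose such functions $\alpha$ for $A$ and $\gamma$ for $\operatorname{cl}M$, and put $F=\alpha-\gamma$. Then $F(z^0)=0$, $F>0$ on $M\setminus\{z^0\}$, and $F(z^k)<0$ for $k\ge1$. So (d) fails. □

**Corollary 2.3.** *A local optimal solution $z^0$ of (1.2) survives every irrelevant constraint in each of the following cases.*

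*(i) $\Psi$ is inner semicontinuous at $z^0$, and (1.1) is solvable for all $x\in X$ near $x^0$ for which it is feasible.*

*(ii) For all $(x,y)\in Z$ near $z^0$, if $y$ is a local minimizer of (1.1), then it is a global one.*

*Proof.* Let $z^k\in Z\setminus M$ converge to $z^0$. In case (i) we have $\emptyset\ne\Psi(x^k)\subseteq P(z^k)$ for large $k$, so $\operatorname{dist}(y^0,P(z^k))\to0$. In case (ii), suppose this distance stays above some $r>0$ along a subsequence. Then, far along that subsequence, $y^k$ is a local but not a global minimizer of (1.1), a contradiction. In both cases Theorem 2.2 applies. □

Case (i) contains [6, Theorem 2.2], whose proof uses the solvability tacitly. Since we allowed all sequences in $Z\setminus M$, the argument for (a)⇒(b) shows here that $M$ and $M^h$ themselves coincide near $z^0$. So the corollary does not need continuity of $F$. Case (ii) includes the elementary case of a convex lower level, but it is not limited to it.

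**Example 2.4.** Let $X=\mathbb R^2$ and $F(x,y)=\|x\|^2+y_1$, and let the lower level problem be

$$\min_y\{x^\top y: y_1^2+y_2^2=1\}.$$

The unique global solution of (1.2) is $x^0=0$, $y^0=(-1,0)$. Since $\Psi((-1/k,0))=\{(1,0)\}$, inner semicontinuity fails. But every local minimizer of a linear function on the circle is global. Hence $z^0$ survives every irrelevant constraint.

If (1.1) is not locally improvable, the outcome depends on $F$ and $h$. To study this, we use local boundedness of $Y$:

**(B)** Every $x\in X$ has a neighborhood $U$ such that $\bigcup_{x'\in U\cap X}Y(x')$ is bounded.

The usual compactness argument of parametric optimization then gives a sufficient condition.

**Lemma 2.5.** *Assume (B). Let $z^0$ be a local optimal solution of (1.2), and let $h$ be continuous with $h(x^0,u)<0$ for all $u\in\Psi(x^0)$. Then $z^0$ survives $h\le0$.*

*Proof.* Otherwise there are $z^k\in M^h\setminus M$ converging to $z^0$. Choose $u^k\in P(z^k)$. By (B) we may assume that $u^k\to u$. Then $u\in Y(x^0)$ and $f(x^0,u)\le f(z^0)$, so $u\in\Psi(x^0)$. Hence $h(x^k,u^k)<0$ for large $k$, which contradicts $z^k\in M^h$. □

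In Example 2.4, optimal solutions of the follower can be cut off without harm. We show next that this is exceptional.

## 3. Irrelevant constraints in generic problems

Assume (B) throughout this section. For a continuous function $a:\mathbb R^m\to\mathbb R$ and a vector $b\in\mathbb R^n$, put

$$f_a(x,y):=f(x,y)+a(y),\qquad F_b(x,y):=F(x,y)+b^\top x.$$

Let $\Psi_a$, $M_a$ and $M_a^h$ be defined with $f_a$ in place of $f$, and let $\varphi_a(x)$ be the corresponding lower level optimal value. We consider

$$\min_{x,y}\{F_b(x,y):(x,y)\in M_a\}. \tag{3.1}$$

The sets $X$ and $Y(x)$ are not perturbed.

**Definition 3.1.** Problem (3.1) obeys the *sign rule* if, for every local optimal solution $z^0$ and every constraint $h\le 0$ irrelevant at $z^0$,

$$\begin{aligned}
\max_{u\in\Psi_a(x^0)}h(x^0,u)<0&\quad\Longrightarrow\quad z^0\text{ survives},\\
\max_{u\in\Psi_a(x^0)}h(x^0,u)>0&\quad\Longrightarrow\quad z^0\text{ does not survive}.
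\end{aligned}$$

The first implication always holds by Lemma 2.5. We reduce the second to countably many test constraints.

Call a pair of open balls $B\subset\mathbb R^m$, $V\subset\mathbb R^n\times\mathbb R^m$ *separated* if $V\cap(\mathbb R^n\times B)=\emptyset$. Call it *rational* if the centers and radii are rational. Put

$$M_a^B:=\Big\{(x,y):x\in X,\ y\in\operatorname*{Argmin}_u\{f_a(x,u):u\in Y(x)\setminus B\}\Big\}.$$

Let $E(B,V)$ be the set of all $(a,b)$ for which there exist $x,y,w$ with

$$y\in\Psi_a(x),\qquad w\in\Psi_a(x)\cap B,\qquad (x,y)\in\operatorname*{Argmin}_z\{F_b(z):z\in M_a^B\cap V\}. \tag{3.2}$$

**Lemma 3.2.** *The sign rule fails for (3.1) if and only if $(a,b)\in E(B,V)$ for some separated pair. This pair can be chosen rational.*

*Proof.* Suppose the rule fails. Then some local optimal solution $z^0$ survives a continuous constraint with $h(z^0)<0<h(x^0,w)$, where $w\in\Psi_a(x^0)$. Choose rational balls $B\ni w$ and $V\ni z^0$ so small that

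- $h<0$ on $V$,
- $h(x,u)>0$ whenever $(x,y)\in V$ and $u\in B$,
- $z^0$ minimizes $F_b$ on $M_a^h\cap V$.

This pair is separated. For $(x,y)\in M_a^B\cap V$, the set $\{u\in Y(x):h(x,u)\le0\}$ contains $y$ and is contained in $Y(x)\setminus B$. Hence $z^0\in M_a^B\cap V\subseteq M_a^h\cap V$, and $(x^0,y^0,w)$ satisfies (3.2).

Conversely, let (3.2) hold for a separated pair, where $B$ has center $c$ and radius $r$. Put $h(x,u)=r^2-\|u-c\|^2$. Then $M_a^h=M_a^B$, and $h<0$ on $V$ because $V$ is open. By (2.1) and (3.2), $(x,y)$ is a local optimal solution of (3.1). It survives $h\le0$ although $h(x,w)>0$. □

### 3.1. Semialgebraic data

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. This class covers polynomial bilevel programs, including those with bounded integer variables. We use four standard facts [3, 8].

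**(S1)** Sets defined from semialgebraic sets by first-order formulas over $\mathbb R$ are semialgebraic.

**(S2)** A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. In particular, it has measure zero.

**(S3)** A semialgebraic point-to-set mapping with nonempty values has a semialgebraic selection.

**(S4)** A semialgebraic mapping on an open set is $C^2$ on an open dense subset.

Let $\mathcal P_d$ be the space of polynomials on $\mathbb R^m$ of degree at most $d$. In this subsection, $(a,b)$ ranges over $\mathcal P_d\times\mathbb R^n$.

**Theorem 3.3.** *Assume (B), let $X,F,f,g$ be semialgebraic, and let $d\ge n+1$. Then there is a nonzero polynomial $\Delta$ on $\mathcal P_d\times\mathbb R^n$ such that, whenever $\Delta(a,b)\ne0$,*

*(i) $\Psi_a(x)$ has at most $n+1$ elements for every $x\in X$, and*

*(ii) problem (3.1) obeys the sign rule.*

The exceptional set depends neither on the local solution nor on $h$, and $h$ need not be semialgebraic. Bounds like (i) are familiar in other settings, see Mirrlees [17] and Bernard and Contreras [2]. The main assertion is (ii). The use of generic smoothness of semialgebraic selections follows the approach of [4, 7] to one-level problems.

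We begin with a growth estimate for the follower. Its proof adapts the classical argument for Glaeser's inequality, which bounds the derivative of a nonnegative $C^2$ function.

**Lemma 3.4.** *Let $d\ge n+1$ and let $O\subseteq\mathcal P_d\times\mathbb R^n$ be open. Let $\xi:O\to X$ be a $C^2$ mapping whose derivative has constant rank, and assume that $(a,b)\mapsto\varphi_a(\xi(a,b))$ is finite and $C^2$ on $O$. Fix $(a,b)\in O$, $x=\xi(a,b)$ and $y\in\Psi_a(x)$, and put $e(u):=f_a(x,u)-\varphi_a(x)$.*

*(i) If $D\xi(a,b)(q,\beta)=0$ for some $(q,\beta)\in\mathcal P_d\times\mathbb R^n$, then there is $C>0$ with*

$$(q(u)-q(y))^2\le C\,e(u)\qquad\text{for all }u\in Y(x).$$

*(ii) For every nonzero linear form $\ell$ on $\mathbb R^m$ there are $C>0$ and a nonzero univariate polynomial $\pi$ of degree at most $n+1$ with*

$$\pi(\ell(u-y))^2\le C\,e(u)\qquad\text{for all }u\in Y(x).$$

*(iii) $\Psi_a(x)$ has at most $n+1$ elements.*

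*Proof.* (i) By the constant rank theorem there is a $C^2$ curve $(a_t,b_t)$, $|t|\le t_0$, in $O$ with $\xi(a_t,b_t)=x$, which passes through $(a,b)$ at $t=0$ with velocity $(q,\beta)$. For $u\in Y(x)$, the function

$$t\mapsto f(x,u)+a_t(u)-\varphi_{a_t}(x)$$

is nonnegative and $C^2$. Its derivative $\sigma(u)$ at $t=0$ equals $q(u)$ minus a constant independent of $u$. For $u=y$ the function vanishes at $t=0$, so $\sigma(y)=0$. Therefore $\sigma(u)=q(u)-q(y)$.

Since $Y(x)$ is compact, Taylor's formula gives $L>0$ such that

$$0\le e(u)+t\sigma(u)+Lt^2\qquad\text{for all }u\in Y(x),\ |t|\le t_0.$$

Enlarge $L$ so that $|\sigma|\le2Lt_0$ on $Y(x)$. The choice $t=-\sigma(u)/(2L)$ then yields $\sigma(u)^2\le4L\,e(u)$.

(ii) The polynomials $q(u)=\pi(\ell(u-y))$ with $\deg\pi\le n+1$ and $\pi(0)=0$ form a subspace of $\mathcal P_d$ of dimension $n+1$. The linear mapping $q\mapsto D\xi(a,b)(q,0)\in\mathbb R^n$ vanishes at some nonzero element of this subspace. Apply (i) to that element.

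(iii) If $\Psi_a(x)$ contained $n+2$ points, we could choose $\ell$ injective on them. The polynomial $\pi$ from (ii) would then have $n+2$ roots. □

*Proof of Theorem 3.3.* **Step 1: the number of optimal responses.** Let $E_0$ be the set of all $(a,b)$ for which assertion (i) fails. It is semialgebraic by (S1). Suppose it contains an open ball. By (S3), there is a semialgebraic mapping $\xi$ from this ball to $X$ such that $\Psi_a(\xi(a,b))$ always has at least $n+2$ elements. Use (S4), and then pass to the open subset on which the rank of $D\xi$ is maximal. This gives a nonempty open set on which Lemma 3.4 applies, and part (iii) of the lemma yields a contradiction. Hence $E_0$ has empty interior.

**Step 2: the leader's value function.** Fix a separated pair $(B,V)$. The set $E(B,V)$ is semialgebraic, and we claim that its interior is empty. Assume the contrary. As in Step 1, we find a nonempty open set $O$ and a selection $(x,y,w)=(\xi,\eta,\omega)(a,b)$ of solutions of (3.2) on $O$ with the following properties:

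- the mappings $\xi$, $\eta$, $(a,b)\mapsto\varphi_a(\xi(a,b))$ and
$$v(a,b):=\min\{F_b(z):z\in M_a^B\cap V\}=F_b(\xi(a,b),\eta(a,b))$$
are $C^2$;
- both $D\xi$ and the partial derivative $D_b\xi$ have constant rank.

The function $b'\mapsto F_{b'}(\xi(a,b),\eta(a,b))-v(a,b')$ is nonnegative and vanishes at $b'=b$. Hence

$$\nabla_bv=\xi\quad\text{on }O, \tag{3.3}$$

and $D_b\xi$ is a symmetric matrix.

From now on fix $(a,b)\in O$, let $x,y,w$ be the selected points, and define $e$ as in Lemma 3.4. Note that $y\notin B$ and $w\in B$. We shall construct a perturbation which distinguishes $w$ from $y$ but does not change $v$ to first order.

**Step 3: construction of the perturbation.** The set $\Psi_a(x)$ is finite by Lemma 3.4(iii). Choose a linear form $\ell$ which is injective on it, put $\lambda(u):=\ell(u-y)$, and take $\pi$ from Lemma 3.4(ii). Since $e(w)=0$, the number $\lambda(w)\ne0$ is a root of $\pi$. Write

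$$\pi(t)=(t-\lambda(w))^\nu\rho(t),\qquad \nu\ge1,\quad \rho(\lambda(w))\ne0,$$

and define $q(u):=\lambda(u)\,\rho(\lambda(u))$. Since $\deg\rho\le n$, we have

$$q\in\mathcal P_d,\qquad q(y)=0,\qquad q(w)\neq0. \tag{3.4}$$

The zeros of $e$ in the compact set $Y(x)\setminus B$ are the finitely many points of $\Psi_a(x)\setminus B$. Near them, $\lambda-\lambda(w)$ is bounded away from zero, so $|\rho(\lambda)|$ is at most a constant multiple of $|\pi(\lambda)|$. On the rest of $Y(x)\setminus B$, the function $e$ has a positive lower bound. Thus there is $C_1>0$ with $\rho(\lambda)^2\le C_1e$ on $Y(x)\setminus B$. For every $\varepsilon>0$ it follows that

$$|q|\le\varepsilon\lambda^2+\frac{\rho(\lambda)^2}{4\varepsilon}\le\varepsilon\lambda^2+\frac{C_1}{4\varepsilon}\,e\qquad\text{on }Y(x)\setminus B.$$

The polynomials $q_\pm:=\varepsilon\lambda^2\pm q$ belong to $\mathcal P_d$, because $d\ge2$. For $0\le\tau\le4\varepsilon/C_1$, the functions $e+\tau q_\pm$ are nonnegative on $Y(x)\setminus B$ and vanish at $y$. This means that $(x,y)\in M^B_{a+\tau q_\pm}$.

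Now let $b'$ be any vector with $(a,b')\in O$ and $(\xi,\eta)(a,b')=(x,y)$. For small $\tau\ge0$ we obtain

$$v(a+\tau q_\pm,b')\le F_{b'}(x,y)=v(a,b').$$

Hence $D_av(a,b')q_\pm\le0$. Letting $\varepsilon\downarrow0$ for both signs gives

$$D_av(a,b')\,q=0\qquad\text{whenever }(\xi,\eta)(a,b')=(x,y). \tag{3.5}$$

**Step 4: the contradiction.** Put $H:=D_b\xi(a,b)$ and let $\beta\in\ker H$. Since $D_b\xi$ has constant rank, there is a $C^1$ curve $b_t$ through $b_0=b$ with initial velocity $\beta$ and $\xi(a,b_t)=x$. The continuous curve $\eta(a,b_t)$ stays in the finite set $\Psi_a(x)$, so it is constantly equal to $y$. By (3.5), $D_av(a,b_t)q=0$ for small $|t|$. Differentiating at $t=0$ and using (3.3), we get

$$\beta^\top D_a\xi(a,b)\,q=0.$$

So $D_a\xi(a,b)q$ is orthogonal to $\ker H$. As $H$ is symmetric, this vector lies in the range of $H$. Hence there is $\beta'\in\mathbb R^n$ with $D\xi(a,b)(q,\beta')=0$. Lemma 3.4(i) with $u=w$ now gives $q(w)=q(y)$, which contradicts (3.4). This proves the claim of Step 2.

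**Step 5: conclusion.** Let $E$ be the set of all $(a,b)$ for which the sign rule fails. By Lemma 3.2, $E$ is the union of the sets $E(B,V)$ over all separated pairs. Quantifying over centers and radii, we see from (S1) that $E$ is semialgebraic. It is also the union over the countably many rational separated pairs, so it has measure zero by the claim and (S2). Thus $E$ has empty interior. Apply (S2) to $E_0$ and to $E$, and let $\Delta$ be the product of the two polynomials. □

**Corollary 3.5.** *Let (3.1) obey the sign rule, for instance under the assumptions of Theorem 3.3 with $\Delta(a,b)\ne0$. For a local optimal solution $z^0$ the following are equivalent.*

*(a) $z^0$ survives every irrelevant constraint.*

*(b) $z^0$ survives every irrelevant affine constraint which depends on $y$ only.*

*(c) $\Psi_a(x^0)=\{y^0\}$.*

*Proof.* Lemma 2.5 gives (c)⇒(a), and (a)⇒(b) is clear. If $w\in\Psi_a(x^0)\setminus\{y^0\}$, then the function $h(y)=(w-y^0)^\top\big(y-\tfrac12(w+y^0)\big)$ satisfies $h(y^0)<0<h(w)$. So (b) fails by the sign rule. □

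For these problems, therefore, [6, Theorem 2.2] can apply only where the follower's solution is unique. The next example shows that multiple solutions can occur for an open set of perturbations. It also shows that Theorem 3.3 is sharp for every $n$.

**Example 3.6.** Let $m=1$, $X=[-1,1]^n$, $N\in\{n,n+1\}$ and $g(x,y)=\prod_{i=0}^N(y-i)^2$, so that $Y(x)=\{0,\dots,N\}$. Put $c_i=(i,i^2,\dots,i^n)^\top$ and

$$f(x,y)=\sum_{j=1}^nx_jy^j,\qquad F(x,y)=\sum_{i=1}^nc_i^\top x+Ky.$$

Take $K$ so large that, for small $b$, every point of $Z$ with $y\ge1$ is worse for the leader than every point of $Z$ with $y=0$.

The vectors $c_1,\dots,c_n$ form a basis of $\mathbb R^n$. Hence, for all sufficiently small $(a,b)$, we have $F_b(x,0)=\sum_i\kappa_ic_i^\top x$ with all $\kappa_i>0$, and the system

$$c_i^\top x+a(i)=a(0),\qquad i=1,\dots,n,$$

has a unique solution $x^0$, which lies in the interior of $X$. Put $z^0=(x^0,0)$.

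*The number $n+1$ is attained.* Let $N=n$. For $x\in X$, the point $(x,0)$ is feasible if and only if $c_i^\top(x-x^0)\ge0$ for $i=1,\dots,n$. So $z^0$ is the unique global solution, and $\Psi_a(x^0)=\{0,\dots,n\}$. The mapping $\Psi_a$ is not inner semicontinuous at $z^0$.

*The zero case cannot be decided from $h(x^0,\cdot)$.* Keep $N=n$ and consider

$$h_1(x,y)=y-n,\qquad h_2(x,y)=y-n+\|x-x^0\|^2.$$

These functions agree for $x=x^0$, and their maximum over $\Psi_a(x^0)$ is zero. The first constraint removes nothing, so $z^0$ survives it. For $0<\|x-x^0\|\le1$, the second removes exactly the response $y=n$. The points $(x,0)$ near $z^0$ with $c_i^\top(x-x^0)=0$ for $i<n$ and $c_n^\top(x-x^0)<0$ then become feasible. So $z^0$ does not survive.

*The degree $n+1$ cannot be lowered.* Let $N=n+1$ and $d\le n$. The polynomial $f_a(x^0,\cdot)$ has degree at most $n$ and takes the same value at $0,\dots,n$, so it is constant. Thus $\Psi_a(x^0)$ has $n+2$ elements, and $z^0$ is again the unique global solution. The constraint $y\le n$ cuts off the optimal response $n+1$. But it produces the problem with $N=n$, so $z^0$ survives. Both assertions of Theorem 3.3 therefore fail for all small $(a,b)$.

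*The perturbation $b$ is needed.* If $F$ is replaced by $0$ and $b=0$, then $z^0$ survives every irrelevant constraint in the problem with $N=n$. So the sign rule fails for all small $a$.

### 3.2. Continuous data

We now drop semialgebraicity and use a larger family of perturbations instead. Let $B_1,B_2,\dots$ be the open balls in $\mathbb R^m$ with rational centers and radii. Choose $C^\infty$ functions $\theta_j$ which are positive on $B_j$ and zero elsewhere. Scale them so that $\theta_j$ and its partial derivatives of order at most $j$ are bounded by $2^{-j}$. For $\delta>0$ and $s\in[-\delta,\delta]^{\mathbb N}$, put

$$a_s:=\sum_{j=1}^\infty s_j\theta_j .$$

This is a $C^\infty$ function, and for each $k$ its $C^k$ norm is $O(\delta)$.

**Theorem 3.7.** *Assume (B) and let $\delta>0$. Let $s_1,s_2,\dots$ and $b_1,\dots,b_n$ be independent and uniformly distributed on $[-\delta,\delta]$. Then, almost surely, problem (3.1) with $a=a_s$ obeys the sign rule.*

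*Proof.* By Lemma 3.2 it suffices to fix a rational separated pair $(B,V)$, say with $B=B_j$, and to show that $(a_s,b)\notin E(B,V)$ almost surely. For $b\in\mathbb R^n$ put

$$v(s,b):=\inf\{F_b(z):z\in M^B_{a_s}\cap V\}.$$

Since $\theta_j$ vanishes outside $B$, the function $v$ does not depend on $s_j$. Since $V$ is bounded, $v(s,\cdot)$ is either identically $+\infty$ or finite and concave. Split the set where $v$ is finite into the set $G$ where $\xi:=\nabla_bv$ exists and the remainder $N_1$. For $(s,b)\in G$, every minimizer has $x$-component $\xi(s,b)$, by the argument used for (3.3). This use of differentiability is classical, see [9].

Let $T$ be the set of all $(s,x)$ with $x\in X$ such that $\Psi_{a_s}(x)$ meets both $B$ and its complement. By (3.2), if $(a_s,b)\in E(B,V)$, then $(s,b)$ belongs to $N_1$ or to

$$N_2:=\{(s,b)\in G:(s,\xi(s,b))\in T\}.$$

We first check that these sets are measurable. For compact $Q\subset\mathbb R^m$, the function

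$$(s,x)\mapsto\inf\{f_{a_s}(x,u):u\in Y(x)\cap Q\}$$

is lower semicontinuous. Both $B$ and its complement are countable unions of compact sets. Hence the optimal values over $Y(x)$ and over $Y(x)\setminus B$ are Borel functions of $(s,x)$. The set $\Psi_{a_s}(x)$ meets $Q$ exactly when the displayed infimum is finite and equals $\varphi_{a_s}(x)$. It follows that $T$ and $\{(s,z):z\in M^B_{a_s}\}$ are Borel sets.

Each set $\{v<c\}$ is a projection of a Borel set, hence analytic. So $v$ and its translates in $b$ are measurable for the $\sigma$-algebra generated by the analytic sets. The same holds for the one-sided partial derivatives of $v$ in $b$. A finite concave function is differentiable exactly where all its partial derivatives exist. Therefore $G$, $N_1$ and $N_2$ belong to this $\sigma$-algebra. Analytic sets are universally measurable [12, Theorem 21.10], so Fubini's theorem applies to $N_1$ and $N_2$.

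A finite concave function is differentiable almost everywhere. Hence $N_1$ has probability zero.

For $N_2$, fix $b$ and all $s_i$ with $i\ne j$. This determines whether $(s,b)\in G$ and, if so, the point $x=\xi(s,b)$. Suppose that $(s,x)\in T$ for some value of $s_j$. Any decrease of $s_j$ strictly lowers the follower's objective on $B$ and leaves it unchanged elsewhere. After such a decrease, all optimal responses lie in $B$. Thus $(s,x)\in T$ for at most one value of $s_j$, and $N_2$ has probability zero as well. □

In particular, the equivalences of Corollary 3.5 hold almost surely for these problems, too.
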